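\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\domain}{\mathcal{X}}
\newcommand{\oracle}{\mathcal{O}}
\newcommand{\toracle}{\widetilde{\mathcal{O}}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Reduction \\ from Light-Tailed to Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Attia and Koren says that the light-tailed noise fed to an algorithm can be exchanged for bounded noise of the same mean, at a small risk of changing the output. We give a short proof of this theorem: enlarge the tail event with a coin flip, and replace the sample on that event by its conditional mean. The proof needs no rejection sampling and no estimate of the incomplete gamma function, and its only integral is $\int_1^\infty s^{-2}\,ds=1$. It also gives a bound four times smaller than the original one, with constants that cannot be lowered.
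\end{abstract}

\section{Introduction}

High-probability guarantees for learning algorithms are easiest to prove when the noise is bounded, but most familiar noise distributions are only light-tailed. \citet{attia2024} showed that, up to logarithmic factors, the bounded case is all one has to treat. Every sampling oracle with tails of the form $c\exp(-(t/\sigma)^\gamma)$ has a bounded substitute with exactly the same mean, and an algorithm making $n$ adaptive queries is unlikely to notice the substitution.

Their proof builds the substitute in two stages. Rejection sampling makes the noise bounded, and a rare correction term then cancels the bias that rejection sampling has introduced. Most of the work goes into bounding the correction. This takes a computation of the bias, a change of variables, and a separate lemma on the incomplete gamma function.

In this note we prove the theorem by a single averaging step, which introduces no bias. The step is controlled by a one-line comparison of the tail with an inverse square. The proof, in Section~\ref{sec:proof}, is self-contained and covers all norms, all $\gamma>0$, and query-dependent parameters. It removes the leading factor $4$ from the original bound, and it shows that the substitution does not increase the variance. The examples and the appendix concern these two by-products and are not used in the proof.

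\subsection{Related work}

\paragraph{Reductions to bounded noise.}
The sub-Gaussian case of the reduction appears in \citet[Appendix~A]{attia2023}, and the general case in \citet{attia2024}. See \citet{zhang2026} for a recent application. We know of no other proof of the general theorem. We keep three ingredients of the original proof: the truncation radius, the idea of spending part of the failure probability on an independent coin, and the union bound that passes from one query to $n$ queries.

\paragraph{Averaging part of a distribution.}
Collapsing part of a probability measure to its barycenter is a classical operation. \citet{elton1992} call it a \emph{fusion} and study its relation to the convex order. Averaging over a tail event that has been padded to a prescribed probability is also familiar from the conditional value-at-risk \citep{rockafellar2002}. Our contribution is the observation that one suitably chosen fusion proves the reduction, with almost no calculation.

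\section{Main result}

We use the model of \citet{attia2024}. A \emph{sampling oracle} $\oracle$ assigns a random vector (RV) $\oracle(x)$ to each query $x$ in a space $\domain$, and each call at $x$ returns a fresh sample of $\oracle(x)$. An algorithm $\alg(\oracle,n)$ makes $n$ calls. Each of its queries, as well as its output, is a deterministic function of the answers received so far. Vectors are measured in an arbitrary norm $\norm{\cdot}$, and logarithms are natural.%
\footnote{The vectors may lie in $\mathbb{R}^d$ or in any separable Banach space. As usual, the algorithm, the law of $\oracle(x)$ and the tail parameters are assumed measurable. The oracle we construct is given by explicit integrals against the law of $\oracle(x)$, so it is measurable in $x$ as well.}

\begin{definition}[bounded and tailed RVs and oracles]
An integrable RV $Z$ is called
\begin{enumerate}[nosep,label=(\roman*)]
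\item \emph{$B$-bounded} if $\norm{Z-\E[Z]}\le B$ almost surely;
\item \emph{$(\gamma,\sigma,c)$-tailed}, where $\gamma,\sigma,c>0$, if $\Pr(\norm{Z-\E[Z]}\ge t)\le c\exp(-(t/\sigma)^\gamma)$ for every $t\ge0$.
\end{enumerate}
For an oracle, the parameters are positive functions on $\domain$, and we require the corresponding property of each $\oracle(x)$ with the parameters evaluated at $x$.
\end{definition}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $\oracle$ be a $(\gamma,\sigma,c)$-tailed oracle, let $n\ge1$ and $\delta>0$, and set
\begin{equation}\label{eq:B}
B(x)=\sigma(x)\left(\max\left\{\log\frac{2c(x)n}{\delta},\,\frac{2}{\gamma(x)}\right\}\right)^{1/\gamma(x)}.
\end{equation}
There is a $B$-bounded oracle $\toracle$, with $\E[\toracle(x)]=\E[\oracle(x)]$ for all $x\in\domain$, such that for every algorithm $\alg$ the runs $\alg(\oracle,n)$ and $\alg(\toracle,n)$ can be coupled to give the same output with probability at least $1-\delta$.

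Moreover, $\E[\phi(\toracle(x))]\le\E[\phi(\oracle(x))]$ for all $x\in\domain$ and all continuous convex $\phi\ge0$.
\end{theorem}

Theorem~1 of \citet{attia2024} is the first assertion with $4B$ in place of $B$. It follows at once, since a $B$-bounded oracle is also $4B$-bounded. The coupling of the two runs is implicit in their statement.

\subsection{Discussion and proof ideas}

Consider a single zero-mean sample $X$, which we may alter with probability $\eps=\delta/n$. For any event $A$ of positive probability, replacing $X$ on $A$ by $\E[X\mid A]$ preserves the mean. So it is enough to find an event of probability at most $\eps$ that contains the tail event $T=\{\norm{X}>B\}$, and on which $X$ has an average of norm at most $B$.

The event $T$ itself will not do: if the tail consists of one very rare and very large value, averaging over $T$ changes nothing. We therefore dilute $T$ with outcomes selected by an independent coin, until the whole budget $\eps$ is spent. The outcomes selected by the coin average to zero, so the average over the enlarged event has norm at most $\E[\norm{X}\ind_T]/\eps$.

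To bound this quantity there is no need to integrate the actual tail. Beyond $B$, the tail bound lies below $\frac{\eps}{2}(B/t)^2$. The first term of the maximum in \eqref{eq:B} supplies the factor $\eps/2$, and the second supplies the exponent $2$. Integrating the inverse square gives precisely $\E[\norm{X}\ind_T]\le\eps B$.

The resulting law has the same form as that of \citet{attia2024}: it is a mixture of $X$ conditioned on a ball and a single atom. Obtaining the atom as a conditional mean is what makes the resampling and the bias correction unnecessary.

\section{Examples}

The applications in \citet{attia2024}, to Azuma's inequality, stochastic gradient descent and bandits, use the reduction only through its statement, so they inherit the smaller bound. We revisit two of their examples to show what else Theorem~\ref{thm:main} gives.

\subsection{Martingale concentration}

Since the variance does not increase, the reduction can be combined with Freedman's inequality (\citealp{freedman1975}; see \citealp[Theorem~1.1]{tropp2011}). For real martingale differences $Y_i\le R$ with conditional variances at most $v>0$, that inequality gives
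\[
\Pr\Big(\sum_{i=1}^n Y_i\ge t\Big)\le\exp\Big(-\frac{t^2}{2nv+2Rt/3}\Big)\qquad\text{for all } t\ge0 .
\]

\begin{corollary}
Let $Z_1,\dots,Z_n$ be real random variables. Suppose that, given any values of $Z_1,\dots,Z_{i-1}$, the variable $Z_i$ has mean zero and variance at most $v$, and is $(\gamma,\sigma,c)$-tailed, for constants $v,\gamma,\sigma,c>0$. Let $\delta\in(0,\frac12)$ and let $B$ be as in \eqref{eq:B}. Then, with probability at least $1-2\delta$,
\[
\sum_{i=1}^n Z_i\le\sqrt{2nv\log(1/\delta)}+\tfrac23B\log(1/\delta).
\]
\end{corollary}

\begin{proof}
On the query $(z_1,\dots,z_{i-1})$, let the oracle sample from the conditional law of $Z_i$ given this history. Let the algorithm query the list of its previous answers in each round, and output the sum of all answers. The answers of $\toracle$ are martingale differences bounded by $B$. Taking $\phi(z)=z^2$ shows that their conditional variances are at most $v$. By Freedman's inequality, their sum exceeds the stated bound with probability at most $\delta$. Returning to $\oracle$ costs another $\delta$.
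\end{proof}

Here the logarithmic overhead of the reduction does not multiply the $\sqrt n$ term. Freedman-type inequalities for such increments can also be proved directly \citep[e.g.,][]{madden2020}.

\subsection{The maximum of RVs}

Let the oracle ignore its query and return a symmetric real variable $X$ with $\Pr(|X|>t)=\exp(-(t/\sigma)^\gamma)$. Let the algorithm output the largest absolute value among its $n$ answers. Suppose that a zero-mean $B'$-bounded oracle reproduces this output with probability at least $1-\delta$, where $\delta\le\frac12$. With $q=\exp(-(B'/\sigma)^\gamma)$ we then have $1-\delta\le(1-q)^n\le e^{-nq}$. Hence $nq\le2\delta$, that is,
\[
B'\ge\sigma\Big(\log\frac{n}{2\delta}\Big)^{1/\gamma}.
\]
The ratio of the right-hand side to \eqref{eq:B} tends to $1$ as $n\to\infty$. So the leading constant in Theorem~\ref{thm:main} is optimal for every $\gamma$.

\section{Proof of main theorem}\label{sec:proof}

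The following lemma handles a single query.

\begin{lemma}\label{lem:key}
Let $X$ be a $(\gamma,\sigma,c)$-tailed RV with $\E[X]=0$, and let $\eps\in(0,1)$. Put $L=\max\{\log\frac{2c}{\eps},\frac2\gamma\}$ and $B=\sigma L^{1/\gamma}$. There is an RV $\tX$, determined by $X$ and one independent coin flip, such that
\begin{enumerate}[nosep,label=(\roman*)]
\item $\E[\tX]=0$, and $\E[\phi(\tX)]\le\E[\phi(X)]$ for all continuous convex $\phi\ge0$;
\item $\Pr(\tX\ne X)\le\eps$;
\item $\norm{\tX}\le B$.
\end{enumerate}
\end{lemma}

Appendix~\ref{sec:tight} shows that neither of the two $2$'s in $L$ can be lowered. We deduce the theorem first and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\delta\ge1$, take $\toracle(x)=\E[\oracle(x)]$. Otherwise, apply Lemma~\ref{lem:key} to $X=\oracle(x)-\E[\oracle(x)]$ with $\eps=\delta/n$, and set $\toracle(x)=\E[\oracle(x)]+\tX$. Only the claim about the outputs remains to be checked.

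Execute the two runs side by side. As long as their answers have agreed, they make the same query $x$, and we answer them with a fresh copy of the pair $(\oracle(x),\toracle(x))$. After a disagreement, we answer them independently. Each run then has the correct law. By (ii), the first disagreement occurs in any given round with probability at most $\delta/n$. So with probability at least $1-\delta$ all the answers agree, and hence so do the outputs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $s\ge1$, the inequality $s^\gamma\ge1+\gamma\log s$ and the choice of $L$ give
\begin{equation}\label{eq:tail}
\Pr(\norm{X}>sB)\le c\,e^{-Ls^\gamma}\le c\,e^{-L}s^{-\gamma L}\le\frac{\eps}{2s^2}.
\end{equation}
In particular, $T=\{\norm{X}>B\}$ has probability $p\le\eps/2$. Let $H$ be an event independent of $X$ with probability $(\eps-p)/(1-p)$, so that $A=T\cup H$ has probability exactly $\eps$. Define
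\[
\tX=\begin{cases}\E[X\mid A]&\text{on }A,\\ X&\text{outside }A.\end{cases}
\]
Then (ii) is immediate. Averaging over $A$ preserves the mean, and by Jensen's inequality it does not increase $\E[\phi(X)]$, which gives (i). For (iii), note that $\norm{X}\le B$ outside $A$, so only $\E[X\mid A]$ has to be bounded. Independence gives $\E[X\ind_H]=0$, and so by \eqref{eq:tail},
\begin{align*}
\eps\,\norm{\E[X\mid A]}
=\norm{\E[X\ind_{T\setminus H}]}
\le\E[\norm{X}\ind_T]
&=Bp+B\int_1^\infty\Pr(\norm{X}>sB)\,ds\\
&\le\frac{\eps B}{2}+\frac{\eps B}{2}\int_1^\infty\frac{ds}{s^2}=\eps B.\qedhere
\end{align*}
\end{proof}

\appendix

\section{Tightness of Lemma~\ref{lem:key}}\label{sec:tight}

The comparison \eqref{eq:tail} looks wasteful, but in the worst case no construction achieves better constants. Since lowering the constants only strengthens the claim, it suffices to rule out values above $1$.

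\begin{lemma}
Let $a,b\in(1,2]$, not both equal to $2$. If $L$ is replaced by $\max\{\log\frac{ac}{\eps},\frac b\gamma\}$, then Lemma~\ref{lem:key} fails, even for real $X$ and with arbitrary additional randomness.
\end{lemma}

\begin{proof}
For large $k$, take $\gamma=1/k$, $\sigma=1$, $c=e^k$, $p=e^{-(b-1)k}$ and $\eps=ap$. Then $L=bk$ and $B=(bk)^k$. Let $W$ be a standard exponential variable. By dominated convergence,
\[
M_k=\E\Big[\Big(1+\frac{W}{bk}\Big)^k\Big]\longrightarrow\E[e^{W/b}]=\frac{b}{b-1}\qquad\text{as }k\to\infty.
\]
Let $X$ be a sample of $(bk+W)^k$ with probability $p$, and let $X=-m$ otherwise, where $m=pBM_k/(1-p)$. Then $\E[X]=0$. Since $be^{1-b}<1$, we have
\[
\frac{m}{k^k}=(be^{1-b})^k\,\frac{M_k}{1-p}\longrightarrow0 .
\]
Thus $m/B\to0$, and $m\le k^k$ for large $k$. For such $k$, the variable $X$ is $(\gamma,1,c)$-tailed. Indeed, for $t\le k^k$ the bound $c\exp(-t^{1/k})$ is at least $1$, and for $t>k^k$,
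\[
\Pr(|X|\ge t)=p\Pr(W\ge t^{1/k}-bk)\le c\exp(-t^{1/k}).
\]

Now suppose that $\E[\tX]=0$, that $|\tX|\le B$, and that $D=\{\tX\ne X\}$ has probability at most $\eps$. Almost every positive value of $X$ exceeds $B$, so $D$ contains $\{X>0\}$ up to a null set. As $X$ and $\tX$ have equal means,
\[
pBM_k-\eps m\le\E[X\ind_D]=\E[\tX\ind_D]\le\eps B.
\]
Hence $M_k\le a(1+m/B)$. If this held for all large $k$, we would get $b/(b-1)\le a$. But $b/(b-1)\ge2\ge a$, and at least one of these two inequalities is strict.
\end{proof}

\end{document}
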